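\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathrm{I}}

\begin{document}

\title{The Square Logistic Regression by Random Binary Predictors
and the Heavy Tail of its Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logistic regression with $p$ binary predictors and $p+1$ distinct rows has an explicit estimator, whose variance is governed by the inverse of the design matrix. Runge averaged this variance over random designs with $p=5$. We ask how it behaves when $p$ grows and the entries are independent with frequency $\theta$. The standard deviation is at most polynomial in $p$ for most designs, and at most about $p^{p/2}$ for all of them. We prove that it exceeds $x$ with probability at least $x^{-s-o(1)}$ at every superexponential level $x\le (cp)^{p/2}$, with an explicit exponent $s\in(1,2]$. Earlier tail estimates stop at exponential levels. It follows that the mean variance is $p^{\Theta(p)}$ for every $\theta\ne1/2$. For $\theta=1/2$ we obtain this order for every moment of the variance of real order greater than one, but not for the mean itself. The proof also shows that each integer of absolute value at most $(cp)^{p/2}$ is the determinant of at least $2^{p^2}p^{-p-o(p)}$ binary matrices of order $p$.
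\end{abstract}

MS classification: Primary 62J12, 60B20; secondary 15B36, 15A12, 62K05.

\section{Introduction}

The logistic normal equations can be solved explicitly when the two classes share a square design matrix $\I$ (Runge \cite{Runge}; see also \cite{Lip}). The variance of a coefficient is then a weighted sum of squares of entries of $\I^{-1}$. To study the effect of class imbalance, Runge averages this variance over $10^4$ random binary matrices with five predictors \cite[Table 1]{Runge}. With Gaussian predictors the corresponding expectation would be infinite. With binary predictors it is finite, because there are finitely many nonsingular designs. How fast does it grow with the number $p$ of predictors, and how heavy is the tail behind it?

The worst case is well understood. Following a question of Graham and Sloane \cite{GS} and a construction of H\aa stad \cite{Has}, Alon and Vu \cite{AV} built binary matrices of order $p$ whose inverse has an entry of size $p^{p/2}e^{-O(p)}$, close to Hadamard's bound. These matrices are highly structured. One of them, together with all its row and column permutations, has probability $e^{-\Theta(p^2)}$, which is too small to affect any moment.

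The typical case is well understood too. Rudelson and Vershynin \cite{RV} and Tikhomirov \cite{Tik} bound the probability that the least singular value is below $\varepsilon/\sqrt p$ by $C\varepsilon$ plus an exponentially small term. For standardized subgaussian entries and small $\varepsilon$, Sah, Sahasrabudhe and Sawhney \cite{SSS} show that this probability is $(1+o(1))\varepsilon$, again up to an exponentially small term. That term accounts for the singular matrices and cannot be removed. These results therefore do not describe the nonsingular matrices whose inverse is superexponentially large, and they can give no more than an exponential lower bound on the mean variance.

We prove a polynomial lower bound on the tail throughout the superexponential range, up to the level of the Alon--Vu examples. We know of no earlier bound of this kind. The paper has three main sections.

\begin{itemize}
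\item In Section \ref{s2}, we state the tail bound and deduce the growth of the moments. We also bound from below the probability of each value of the determinant. In particular, all the integers up to $(cp)^{p/2}$ are determinants of binary matrices of order $p$. The longest such interval that we know of in the literature, due to Shah \cite{Shah}, has length of order $2^p/p$.

\item In Section \ref{s3}, we allow one line of the matrix to have small integer entries. A typical binary matrix can then be completed into an extremely ill-conditioned one. For a design with one integer-valued predictor, this gives the sharp order $p^{p/2}e^{O(p)}$ of the mean variance.

\item In Section \ref{s4}, we replace the integer line by $O(\log p)$ binary lines which carry its digits. The numeration system is adapted to the frequency of the predictors, and it determines the exponent of the tail.
\end{itemize}

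We end with the questions that remain open, the first of which is the mean variance at frequency exactly $1/2$.

\section{The random square design}\label{s2}

\subsection{Variance of the square solution}

Let $\I$ be a binary matrix of order $p+1$, indexed from zero, whose first column is filled with ones. Its row $j$ is observed $n^1_j\ge1$ times in class $1$ and $n^0_j\ge 1$ times in class $0$, and $|n|$ is the total sample size. If $\I$ is nonsingular with inverse $(a_{ij})$, the maximum likelihood estimator and its Fisher variance are \cite[Subsection 2.3]{Runge}
\[
\hat\beta=\I^{-1}\log\Big(\frac{n^1}{n^0}\Big),\qquad
V(\hat\beta_i)=\sum_{j=0}^p a_{ij}^2\Big(\frac1{n^1_j}+\frac1{n^0_j}\Big).
\]
We isolate the contribution of the design by putting $\sigma_i=(\sum_j a_{ij}^2)^{1/2}$, with the convention $\sigma_i=0$ if $\I$ is singular. For a nonsingular design,
\begin{equation}\label{sandwich}
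\frac{4}{|n|}\,\sigma_i^2\le V(\hat\beta_i)\le 2\sigma_i^2,
\qquad \sigma_i^2\le (p+1)\,p^{p}.
\end{equation}
The last bound follows from Cramer's rule and Hadamard's inequality.

\begin{remark}
The quantity $\sigma_i$ also governs the exact variance. Suppose that every row is observed the same fixed number of times, at least three, and that the true slopes are zero. Given that $\hat\beta$ is finite, the empirical log-odds are independent, identically distributed and not constant. The variance of $\hat\beta_i$ is then a positive constant times $\sigma_i^2$.
\end{remark}

From now on the entries of $\I$ outside the first column are independent Bernoulli variables with a fixed mean $\theta\in(0,1)$, and $\bar\theta=1-\theta$. The variables $\sigma_1,\dots,\sigma_p$ have the same law. They are unchanged when all the predictors are complemented, so we assume that $\theta\le1/2$. We write $\EE_*$ for the expectation given that $\I$ is nonsingular. The letter $A$ stands for a matrix of order $p$ with independent Bernoulli($\theta$) entries.

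The $l^1$, $l^2$ and $l^\infty$ norms of a vector are $|y|$, $\|y\|$ and $\|y\|_\infty$. Constants, including the implicit ones, may depend on $\theta$.

\subsection{Tail, moments and determinant}

Let $s=s(\theta)$ be the solution of
\begin{equation}\label{defs}
(\theta\bar\theta)^{1/s}+(\bar\theta^{\,2})^{1/s}=1 .
\end{equation}
The left side increases with $s$. It equals $\bar\theta<1$ at $s=1$ and $\sqrt{\theta\bar\theta}+\bar\theta\ge1$ at $s=2$. Hence $1<s\le2$, and $s=2$ only for $\theta=1/2$. For any fixed $s>1$ the left side exceeds $1$ when $\theta$ is small, so $s(\theta)\to1$ as $\theta\to0$. This limit is the tail exponent for Gaussian predictors. Rare predictors are the usual situation in the pharmacovigilance data of \cite{Runge}.

\begin{table}[!ht]
\centering
\begin{tabular}{c|ccccc}
$\theta$ & 0.5 & 0.4 & 0.25 & 0.1 & 0.01\\ \hline
$s(\theta)$ & 2 & 1.75 & 1.48 & 1.28 & 1.14
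\end{tabular}
\caption{Rounded values of the exponent.}
\end{table}

\begin{thm}\label{tail}
There are constants $c,C>0$ such that, for all large $p$ and all $1\le x\le (cp)^{p/2}$,
\[
\PP(\sigma_1\ge x)\ \ge\ x^{-s}\exp\big(-Cp-C\sqrt{p\log x}\,\big).
\]
In particular, the probability is at least $x^{-s-o(1)}$ in this range when $x^{1/p}\to\infty$.
\end{thm}

By our convention, singular designs do not contribute to this probability. By (\ref{sandwich}), the range of $x$ is optimal up to the value of $c$. The proof is given in Section \ref{s4}. We first deduce the growth of the moments.

\begin{thm}\label{moments}
Suppose that $|n|\le p^{o(p)}$, the counts being otherwise arbitrary and possibly dependent on $\I$. For every fixed $\alpha>0$,
\[
p^{(\alpha-s/2-o(1))p}\ \le\ \EE_*\big[V(\hat\beta_1)^\alpha\big]\ \le\ p^{(\alpha+o(1))p}.
\]
Thus the mean variance is $p^{\Theta(p)}$ for every $\theta\ne1/2$. For $\theta=1/2$, the moment of order $\alpha$ is $p^{\Theta(p)}$ for every $\alpha>1$.
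\end{thm}

\begin{proof}
We have $\EE_*[\sigma_1^{2\alpha}]\ge x^{2\alpha}\PP(\sigma_1\ge x)$. Take $x=(cp)^{p/2}$ in Theorem \ref{tail} and use (\ref{sandwich}).
\end{proof}

The same construction controls each value of the determinant.

\begin{thm}\label{det}
There are constants $c,C>0$ such that, for all large $p$ and every integer $d$ with $|d|\le(cp)^{p/2}$, both $\PP(\det A=d)$ and $\PP(\det\I=d)$ are at least
\[
p^{-sp/2}\exp\big(-Cp\sqrt{\log p}\,\big).
\]
\end{thm}

With $\theta=1/2$ and $d=1$, we see that the group $SL_p(\ZZ)$ contains at least $2^{p^2}p^{-p-o(p)}$ of the $2^{p^2}$ binary matrices.

\subsection{Two known results}

The proofs use two published theorems, stated here for independent Bernoulli($\theta$) entries.

\begin{itemize}
\item[(NW)] (Nguyen and Wood \cite{NW}.) The probability that a random $(k-1)\times k$ matrix maps $\ZZ^k$ onto $\ZZ^{k-1}$ tends to $\prod_{j\ge2}\zeta(j)^{-1}=0.43\ldots$ as $k\to\infty$.

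\item[(TV)] (Tao and Vu \cite[Theorem 2.1]{TV}.) For every $a>0$ there is $a'>0$ with the following property. If $F$ is a fixed matrix of order $p$ with operator norm at most $p$, the least singular value of $A+F$ is at least $p^{-a'}$ with probability $1-O(p^{-a})$, uniformly in $F$.
\end{itemize}

\begin{remark}
Subtract the first row of $\I$ from the others and apply (TV) conditionally on that row. With probability $1-O(p^{-a})$, the design is nonsingular and $\sigma_1$ is bounded by a power of $p$. An average over polynomially many simulated designs is therefore polynomially bounded with high probability. For large $p$ and $\theta\ne1/2$, it misses the true mean by a superexponential factor.
\end{remark}

\section{Matrices with one integer line}\label{s3}

\subsection{The cofactor vector}

The cofactor vector of a binary $(k-1)\times k$ matrix $B$ is the vector $v\in\ZZ^k$ defined by
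\[
\det\begin{pmatrix}B\\ w^T\end{pmatrix}=w\cdot v\qquad\text{for all } w .
\]
It satisfies $Bv=0$. We put $\gamma=\theta\bar\theta/6$ and we say that $B$ is \emph{good} if the entries of $v$ have greatest common divisor $1$ and $\|v\|_\infty\ge(\gamma k)^{k/2}$.

\begin{lemma}\label{good}
For large $k$, a $(k-1)\times k$ matrix with independent Bernoulli$(\theta)$ entries is good with probability at least $2/5$.
\end{lemma}

This follows from (NW), (TV) and a standard estimate of the determinant. The details are in Appendix \ref{appA}.

\subsection{Completion by a short row}

Although $v$ is huge, the equation $w\cdot v=1$ has a short solution, because any solution can be reduced modulo the rows of $B$. This is the rounding method of Babai \cite{Babai}, which we use with the random rounding of Raghavan and Thompson \cite{RT}. A pigeonhole argument then gives shorter rows at the price of a larger determinant, which remains nonzero.

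\begin{lemma}\label{short}
Let $k\ge3$, let $B$ be a binary $(k-1)\times k$ matrix of rank $k-1$, and let $v\in\ZZ^k$ be a vector of its kernel whose entries have greatest common divisor $1$.
\begin{itemize}
\item[(i)] For every integer $d$ with $|d|\le\|v\|$, the equation $w\cdot v=d$ has an integer solution with $\|w\|\le k$, and one with $\|w\|_\infty\le1+\sqrt{k\log k}$.
\item[(ii)] Let $1\le K\le\sqrt k$ and $N=(9\sqrt k/K)^k$. If $N\le\|v\|$, there is $w\in\ZZ^k$ with $\|w\|_\infty\le K$ and $1\le w\cdot v\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) B\'ezout's identity gives an integer solution $w'$. The rows of $B$ span $v^\perp$, so $w'=B^Tt+d\,v/\|v\|^2$ for some real vector $t$. Round each $t_i$ independently up or down to an integer $Z_i$ with mean $t_i$. Then
\[
w=w'-B^TZ=B^T(t-Z)+d\,v/\|v\|^2
\]
is an integer solution. The two terms on the right are orthogonal and the second has norm at most $1$. Hence $\EE\|w\|^2\le k(k-1)/4+1\le k^2$, which proves the first claim.

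Each coordinate of $B^T(t-Z)$ is a sum of fewer than $k$ independent centered variables, each with a range of length at most $1$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{k\log k}$ with probability at most $2/k^2$. Since $2/k<1$, the second claim follows.

(ii) Tile $\mathbb R^k$ by half-open cubes of side $K$. The cubes that meet the ball of radius $k$ lie in the ball of radius $2k$, whose volume is at most $(2\pi e/k)^{k/2}(2k)^k\le(9\sqrt k)^k$. There are thus at most $\lfloor N\rfloor$ such cubes. For $d=0,1,\dots,\lfloor N\rfloor$, take a solution $w_d$ of norm at most $k$. Two of these solutions, say $w_d$ and $w_{d'}$ with $d<d'$, lie in the same cube. The vector $w=w_{d'}-w_d$ has the required properties.
\end{proof}

\subsection{One integer-valued predictor}

Before returning to binary designs, we treat a neighbouring model in which the lower and upper bounds match. Given the binary columns, the mean variance is, up to a factor $e^{O(p)}$, the length of the shortest nonzero integer vector orthogonal to them.

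\begin{thm}\label{graded}
Replace the last column of $\I$ by independent uniform variables on $\{-K,\dots,K\}$, where $K$ is an integer with $2(p+1)\le K\le2^p$. For every $\theta$, including $1/2$,
\[
\EE_*[\sigma_p^2]=p^{p/2}e^{O(p)} .
\]
\end{thm}

\begin{proof}
Put $k=p+1$. Let $w$ be the last column and let $B$ be the transpose of the other columns. Condition on $B$, of rank $k-1$, and take $v$ as in Lemma \ref{short}. The design is nonsingular if and only if $w\cdot v\ne0$, which has probability at least $1/2$. The last row of its inverse is then $v^T/(w\cdot v)$, so $\sigma_p=\|v\|/|w\cdot v|$. For each integer $0\le j\le\|v\|$, let $w_j$ be a solution of $w_j\cdot v=j$ with norm at most $k$.

Fix $d$, and translate the set of integer points of $[-K,K]^k$ with $w\cdot v=d$ by each $w_j$. This gives at least $\|v\|$ disjoint sets inside $[-K-k,K+k]^k$. Hence $\PP(w\cdot v=d\mid B)\le2^k/\|v\|$. Summing over $d\ne0$ gives $\EE[\sigma_p^2\mid B]\le 2^{k+2}\|v\|$.

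In the other direction, put $L=\lfloor K/2\rfloor$. On $\{0,\dots,L\}^k$ the form $w\cdot v$ takes at most $K\sqrt k\|v\|$ values, so one level set has at least $(L+1)^k/(K\sqrt k\|v\|)$ points. Subtract one of these points from all of them and add $w_1$. We get as many solutions of $w\cdot v=1$ in $[-K,K]^k$. Hence $\PP(w\cdot v=1\mid B)\ge4^{-k}/(K\sqrt k\|v\|)$, and altogether
\[
\EE[\sigma_p^2\mid B]=\|v\|\,e^{O(p)} .
\]

Hadamard's inequality gives $\|v\|\le\sqrt k\,p^{p/2}$. By Lemma \ref{good}, with probability at least $\frac25\bar\theta^{\,p-1}$ we have
$B=\left(\begin{smallmatrix}1&\mathbf 1^T\\0&B'\end{smallmatrix}\right)$ with $B'$ good. In that case the last $p$ entries of $v$ form, up to sign, the cofactor vector of $B'$, so $\|v\|\ge(\gamma p)^{p/2}$. This proves the estimate for $\EE[\sigma_p^2]$. It also shows that the design is nonsingular with probability at least $e^{-O(p)}$, so conditioning does not change the estimate.
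\end{proof}

\section{Return to binary predictors}\label{s4}

\subsection{Digit rows}

The \emph{weight vector} of a binary $r\times(r-1)$ matrix $G$ is the vector $\lambda\in\ZZ^r$ defined by $\det(y\ \,G)=\lambda\cdot y$ for all $y$. It satisfies $\lambda^TG=0$. The next lemma shows that $G$ merges $r$ binary rows into one integer row.

\begin{lemma}\label{border}
Let $B$ be a $(k-1)\times k$ matrix with cofactor vector $v$, let $Y$ be an $r\times k$ matrix, and put
\begin{equation}\label{form}
A=\begin{pmatrix}B&0\\Y&G\end{pmatrix},\qquad w=Y^T\lambda .
\end{equation}
Then $\det A=w\cdot v$. If this number is not zero, $A^{-1}$ has an entry of absolute value at least $\|v\|_\infty/|w\cdot v|$.
\end{lemma}

\begin{proof}
Use Laplace's expansion along the first $k-1$ rows. The only terms that can be nonzero use all the columns of $B$ but one. If $y_i$ is the $i$-th column of $Y$, we get $\det A=\sum_iv_i\det(y_i\ \,G)=\sum_i v_iw_i$.

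Suppose that $\det A\ne0$ and that $A\binom{u}{z}=\binom{0}{f}$. Then $Bu=0$, so $u=tv$ for some scalar $t$. Multiplying $Yu+Gz=f$ by $\lambda^T$ gives $t\,(w\cdot v)=\lambda\cdot f$. The upper right $k\times r$ block of $A^{-1}$ is therefore $v\lambda^T/(w\cdot v)$, and $\lambda$ is a nonzero integer vector.
\end{proof}

\subsection{A numeration system adapted to the frequency}

In (\ref{form}), each coordinate of $w$ requires a prescribed column $y\in\{0,1\}^r$ and about $r$ entries of the zero block. Its cost in probability is thus about
\[
\pi(y)=\theta^{|y|}\,\bar\theta^{\,r-|y|}\,\bar\theta^{\,r}
=(\theta\bar\theta)^{|y|}\,(\bar\theta^{\,2})^{r-|y|}.
\]
Ordinary binary expansions are wasteful when $\theta<1/2$. It is better to have more digits and fewer ones.

\begin{proposition}\label{numer}
For every integer $m\ge2$ there is a binary $r\times(r-1)$ matrix $G$, with $r=O(m)$, whose weight vector $\lambda$ has the following property. Every integer $t$ with $|t|\le2^m$ can be written
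\[
t=\lambda\cdot y,\qquad y\in\{0,1\}^r,\qquad \pi(y)\ge2^{-sm-O(\sqrt m)} .
\]
\end{proposition}

The proof rests on two lemmas. The first realizes prescribed weights with few additional rows. This matters because a constant factor in $r$ would change the exponent. Binary matrices whose cofactors grow almost like the powers of two were already constructed by Shah \cite{Shah}.

\begin{lemma}\label{colour}
Let $\lambda_1=1,\lambda_2,\dots,\lambda_u$ be integers, with $u\ge2$, and colour the indices with the colours $1,\dots,b$. Suppose that for each $j\ge2$ we have $\lambda_j=\sum_{i\in T_j}\lambda_i$, where $T_j\subset\{1,\dots,j-1\}$ contains no index of the same colour as $j$. For each colour $\chi$, let $\lambda_{u+\chi}$ be minus the sum of the terms of that colour. Then $(\lambda_1,\dots,\lambda_{u+b})$ is the weight vector of a binary matrix.
\end{lemma}

\begin{proof}
Let $e_i$ be the basis vectors of $\ZZ^{u+b}$, let $\chi(j)$ be the colour of $j$, and put
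\[
\rho_j=-e_j+\sum_{i\in T_j}e_i,\qquad g_\chi=e_{u+\chi}+\sum_{i:\,\chi(i)=\chi}e_i .
\]
Let $G$ have the columns $g_{\chi(j)}+\rho_j$ for $2\le j\le u$, followed by $g_1,\dots,g_b$. These columns are binary by the condition on the colours, and they are orthogonal to $\lambda$.

Column subtractions turn $(e_1\ \,G)$ into $(e_1,\rho_2,\dots,\rho_u,g_1,\dots,g_b)$, which is triangular with diagonal entries $\pm1$. Hence $G$ has full column rank, and its weight vector is a multiple of $\lambda$ with first entry $\pm1$. We exchange two columns if the sign is wrong.
\end{proof}

The second lemma gives sparse representations modulo $2^m$. Its proof follows the arguments of Erd\H os and R\'enyi \cite{ER} for subset sums in finite groups. We write $H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

\begin{lemma}\label{cover}
Fix $\tau\in(0,1/2]$. For $m\ge2$ let $\ell=\lceil m\log2/H(\tau)\rceil\ge m$. There are an integer $1\le h=O(\log m)$ and numbers $\mu_1,\dots,\mu_{\ell+h}\in\{1,\dots,2^m\}$, with $\mu_j=2^{j-1}$ for $j\le m$, such that every residue modulo $2^m$ is a sum of at most $\tau\ell+h$ terms $\mu_j$ with distinct indices.
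\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of $y\in\{0,1\}^\ell$ with $|y|\le\tau\ell$. By Stirling's formula, its cardinality $R$ is at least $2^mm^{-O(1)}$. Choose $\mu_{m+1},\dots,\mu_\ell$ independently and uniformly in $\{1,\dots,2^m\}$.

Two distinct vectors of $\mathcal Y$ give the same residue $\sum_{j\le\ell}\mu_jy_j$ with probability $2^{-m}$ if they differ at an index greater than $m$, and with probability zero otherwise. For some choice of the $\mu_j$, there are therefore at most $R+R^22^{-m}$ ordered pairs with equal residues, including the diagonal. By the Cauchy--Schwarz inequality, the set $S$ of residues obtained has at least $(R^{-1}+2^{-m})^{-1}$ elements. Its density $\delta$ is at least $m^{-O(1)}$.

If a set $S$ of residues has a complement of density $\eta$, then the complement of $S\cup(S+\mu)$ has mean density $\eta^2$ for a uniform $\mu$. We can thus choose $\mu_{\ell+1},\dots,\mu_{\ell+h}$ one after the other so that the density of the missing residues is at most $(1-\delta)^{2^h}$. This is less than $2^{-m}$ as soon as $2^h\ge m/\delta$, and then no residue is missing.
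\end{proof}

\begin{proof}[Proof of Proposition \ref{numer}]
Take $\tau=(\theta\bar\theta)^{1/s}$. By (\ref{defs}), $1-\tau=(\bar\theta^{\,2})^{1/s}\ge\tau$, so $\tau\le1/2$ and
\begin{equation}\label{pi}
\pi(y)=\big(\tau^{|y|}(1-\tau)^{r-|y|}\big)^s .
\end{equation}
Apply Lemma \ref{cover} and put $L=\ell+h$, $J=m+\lceil\log_2(L+1)\rceil$ and $q=\lceil\sqrt J\,\rceil$. We form a coloured list in three steps.

\begin{enumerate}
\item List $2^0,2^1,\dots,2^J$, and colour $2^j$ by the residue of $j$ modulo $2q$. Whenever $q$ divides $j$, insert a copy of $2^j$ just after it. All these copies receive one new colour.
\item Append $\mu_{m+1},\dots,\mu_L$, all with a second new colour.
\item Append a further copy of $2^J$, alone in a third new colour.
\end{enumerate}

This list satisfies the hypothesis of Lemma \ref{colour}. Indeed, a copy equals its original, and each $\mu_j$ is a sum of distinct original powers of two. For $j\ge1$, let $j_0$ be the largest multiple of $q$ smaller than $j$. Then $2^j$ is the sum of the originals $2^{j-1},\dots,2^{j_0}$ and of the copy of $2^{j_0}$. None of these has the colour of $2^j$, since $j-j_0\le q$.

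There are $2q+3$ colours. We obtain a matrix $G$ with
\[
r=(J+1)+(L-m)+O(\sqrt J)=\ell+O(\sqrt m)
\]
rows. Its weight vector contains, at distinct positions, the numbers $\mu_1,\dots,\mu_L$, the powers $2^m,\dots,2^J$, and the number $-2^J$, which comes from the third new colour.

Let $|t|\le2^m$. Choose a sum $\Sigma$ of at most $\tau\ell+h$ of the $\mu_j$ with $\Sigma\equiv t$ modulo $2^m$. Since $0\le\Sigma\le L2^m$ and $2^J\ge(L+1)2^m$, the number $t+2^J-\Sigma$ is a multiple of $2^m$ in $[0,2^{J+1})$. It is thus a sum of distinct powers among $2^m,\dots,2^J$. Adding $\Sigma$ and $-2^J$, we get $t=\lambda\cdot y$ with $|y|\le\tau\ell+O(\log m)$. The right side of (\ref{pi}) is nonincreasing in $|y|$, so
\[
\pi(y)\ge\exp\big(-s\ell H(\tau)-O(\sqrt m)\big)\ge2^{-sm-O(\sqrt m)} .\qedhere
\]
\end{proof}

\subsection{Proofs of the tail and determinant bounds}

For an integer $2\le m\le\log_2p$, take $G$, $r$ and $\lambda$ from Proposition \ref{numer}, and put $k=p-r+1$. Then $r=O(\log p)$, and the matrix (\ref{form}) has order $p$.

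\begin{proposition}\label{complete}
Suppose that a vector $w_B\in\ZZ^k$ with $\|w_B\|_\infty\le2^m$ is attached to each good $(k-1)\times k$ matrix $B$. For large $p$, with probability at least $2^{-smp-O(p\sqrt m)}$, the random matrix $A$ has the form (\ref{form}) with $B$ good and $w=w_B$.
\end{proposition}

\begin{proof}
By Lemma \ref{good}, the upper left block $B$ is good with probability at least $2/5$. Condition on it. Write the $i$-th coordinate of $w_B$ as $\lambda\cdot y_i$ by Proposition \ref{numer}, and let $Y$ have the columns $y_1,\dots,y_k$. The other three blocks of $A$ are independent of $B$, and the upper right block has fewer than $kr$ entries. These blocks are therefore equal to $0$, $Y$ and $G$ with probability at least $\theta^{r^2}\prod_{i\le k}\pi(y_i)$. We conclude by using $k\le p$ and $r^2=O(\log^2p)$.
\end{proof}

The intercept is handled as follows. With probability $\bar\theta^{\,p}\ge2^{-p}$, the first row of $\I$ is $(1,0,\dots,0)$. This event is independent of the lower right block $A$ of $\I$. When it occurs, $\det\I=\det A$, and $A^{-1}$, if it exists, is the lower right block of $\I^{-1}$. Since $\sigma_1,\dots,\sigma_p$ have the same law, we get
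\begin{align}
\PP(\det\I=d)&\ge2^{-p}\,\PP(\det A=d),\label{red1}\\
\PP(\sigma_1\ge x)&\ge p^{-1}2^{-p}\,
\PP\Big(\det A\ne0,\ \max_{i,j}|(A^{-1})_{ij}|\ge x\Big).\label{red2}
\end{align}
In both proofs below, we take $K_0=9/\sqrt\gamma$ and $c=1/(32K_0^2)<\gamma$.

\begin{proof}[Proof of Theorem \ref{tail}]
Let $m$ be the least integer such that $K=2^m\ge2K_0x^{1/p}$. For large $p$,
\[
K_0\le K\le4K_0x^{1/p}\le\sqrt{p/2}\le\sqrt k .
\]
If $B$ is good, then $N=(9\sqrt k/K)^k\le(\gamma k)^{k/2}\le\|v\|$, and we let $w_B$ be the vector given by Lemma \ref{short}(ii). On the event of Proposition \ref{complete}, Lemma \ref{border} shows that $A$ is nonsingular and that $A^{-1}$ has an entry of absolute value at least
\[
\frac{(\gamma k)^{k/2}}{N}=\Big(\frac K{K_0}\Big)^k\ge2^kx^{k/p}\ge x .
\]
The last inequality holds for large $p$, because $x^{(p-k)/p}\le p^{r/2}=e^{O(\log^2p)}$.

Finally, $2^{-smp}\ge(4K_0)^{-sp}x^{-s}$ and $p\sqrt m=O(p+\sqrt{p\log x})$. Proposition \ref{complete} and (\ref{red2}) give the result.
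\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
Let $m$ be the least integer such that $2^m\ge1+\sqrt{p\log p}$. Since $c<\gamma$ and $k=p-O(\log p)$, we have $|d|\le(cp)^{p/2}\le(\gamma k)^{k/2}$ for large $p$. For a good $B$, Lemma \ref{short}(i) thus gives a vector $w_B$ with $w_B\cdot v=d$ and $\|w_B\|_\infty\le2^m$. On the event of Proposition \ref{complete}, $\det A=d$ by Lemma \ref{border}. As $m=\frac12\log_2p+O(\log\log p)$, this event has the stated probability. The bound for $\I$ follows from (\ref{red1}).
\end{proof}

\section{Conclusion and perspectives}

Square binary designs that are nearly as ill-conditioned as possible have probability at least $p^{-O(p)}$. Outside $O(\log p)$ rows and columns, they can be ordinary random matrices. At every frequency other than $1/2$ they are numerous enough to make the mean variance superexponential, whatever the class imbalance, provided that the sample size is $p^{o(p)}$. These statements are asymptotic and the constant $c$ is small. They do not call into question the figures obtained for $p=5$ in \cite{Runge}.

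Two questions remain open. The first is the mean variance for $\theta=1/2$. Our construction then pays a factor $1/x$ for the digits and another for the zero block, which cancels the gain $x^2$ to first order. Any exponent smaller than $2$ in Theorem \ref{tail} would settle this case.

The second is the true exponent, since we do not claim that $s(\theta)$ is optimal. Theorem \ref{graded} leads us to conjecture that it is $1$ for every $\theta$, so that $\EE_*[\sigma_1^2]=p^{(1/2+o(1))p}$. Our lower bound approaches this value as $\theta\to0$. A matching upper bound would require superexponential anticoncentration of the determinant on its nonzero values, a problem discussed for sign matrices in Vu's survey \cite{Vu}.

\appendix
\section{Proof of Lemma \ref{good}}\label{appA}

An integer $(k-1)\times k$ matrix maps $\ZZ^k$ onto $\ZZ^{k-1}$ if and only if its maximal minors have greatest common divisor $1$. By (NW), it is enough to show that the matrix $M$ formed by the first $k-1$ columns satisfies $(\det M)^2\ge(\gamma k)^k$ with probability $1-o(1)$.

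As in \cite{TV06}, we write $|\det M|=\prod_{j=1}^{k-1}\delta_j$, where $\delta_j$ is the distance from row $j$ to the span of the rows below it. Condition on these rows, and let $P$ be the orthogonal projection on a subspace of dimension $j$ orthogonal to them. Write row $j$ as $\theta\mathbf1+\xi$, where the entries of $\xi$ are independent and centered with variance $\omega=\theta\bar\theta$. With $u=\theta P\mathbf1$, we have
\[
\delta_j^2\ge Q:=\|u\|^2+2u\cdot\xi+\xi^TP\xi,\qquad \EE Q=\|u\|^2+\omega j .
\]
The linear term has variance $4\omega\|u\|^2\le\|u\|^2$. The quadratic term has variance
\[
\sum_iP_{ii}^2\,\mathrm{Var}(\xi_i^2)+2\omega^2\sum_{i\ne l}P_{il}^2
\le\sum_{i,l}P_{il}^2=j .
\]
Hence $\mathrm{Var}(Q)\le2(\|u\|^2+j)\le2\,\EE Q/\omega$, and Chebyshev's inequality gives
\[
\PP\big(\delta_j^2<\omega j/2\big)\le\frac{8}{\omega^2j}.
\]
The expected number of indices with $\delta_j^2<\omega j/2$ is $O(\log k)$. With probability $1-o(1)$, there are thus at most $\log^2k$ of them. Every $\delta_j$ is at least the least singular value of $M$, which is at least $k^{-O(1)}$ with probability $1-o(1)$ by (TV). On these two events,
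\[
(\det M)^2\ge(\omega/2)^{k-1}\,(k-1)!\;k^{-O(\log^2k)}
=\Big(\frac{\omega k}{2e}\Big)^ke^{-o(k)} .
\]
Since $2e<6$, this is at least $(\gamma k)^k$ for large $k$. \qed

\end{document}
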